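# Gain Limits of Connectivity-Preserving Swarm Teleoperation With a Tree Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an operator drives a swarm through one robot, its links can be protected by modulating scalar coupling and damping gains. This paper determines how small these gains can be on a tree of depth $h$, for Euler-Lagrange robots that move in at least two dimensions and obey a fixed speed limit. Under persistent disturbances of any fixed size, every such law needs gains of order $\sqrt h$, even if they are computed centrally and with memory. The same bound holds without disturbances if the inertia is uncertain and every robot must keep a fixed minimum forward speed. If the speed limit is large enough and the required forward speed small enough, both independently of the tree, constant gains attain this order on every tree. Under the same conditions, robots with a common orientation need gains of order only $\log h$ once their coupling forces may tilt off the line of sight.

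## I. Introduction

A teleoperated swarm must follow its operator while keeping neighbouring robots within communication range. Distance-based potentials provide such a guarantee for autonomous second-order agents [1], and virtual points have carried them over to teleoperation [2]. Yang, Constantinescu and Shi [3] preserve every link of a tree of uncertain Euler-Lagrange (EL) robots by updating coupling and damping gains from the inter-robot distances. They treat delays in [4]. The gains grow with the swarm. By equations (8), (23) and (24) of [3], every coupling gain is at least a constant multiple of $\rho^2/\lambda_L$, where $\rho$ is the decay rate and $\lambda_L$ is the algebraic connectivity. For fixed $\rho$, this is of order $N^2$ on a path of $N$ robots. It is natural to ask how much a better update law could save.

Existing limits for long chains do not answer this question. Farnam and Sarlette [5] rule out string stability for nonlinear, homogeneous, discrete-time controllers on a line, but they exclude the absolute velocity feedback that damping injection uses. With that feedback, funnel control gives bounds independent of the platoon length on a line, under a condition on the masses [6]. In the plane, path errors are known to grow along convoys under particular linear steering laws [7], [8], and the sufficient conditions for visibility maintenance in [9] accommodate only finitely many vehicles. Closest in spirit is the result of Kirkpatrick et al. [10], whose adversary disconnects planar robots. It concerns oblivious robots with perception errors and requires unbounded asynchrony.

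The main contribution of this paper is a tight lower bound for the whole family of dynamic coupling and damping injection laws, on every tree. Such a law exerts little sideways force on a robot whose neighbours lie near its line of motion. In two or more dimensions, small disturbances can therefore steer successive robots onto longer and longer paths, until a link breaks or the speed limit is exceeded. While the robots keep moving, the Coriolis forces allowed in [3] can do the same. The resulting bound of order $\sqrt h$ is matched by constant gains. A final construction needs only logarithmic gains, which shows that the obstruction lies in the direction of the coupling force. It adapts the multilevel idea of gradient clock synchronization [11], [12] to a Euclidean range constraint.

## II. Problem Formulation

Consider $N$ robots in $\mathbb R^n$ with dynamics

$$M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i=u_i+f_i. \tag{1}$$

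Robot 1 is the informed robot, and $f_1$ is the user command. For $i\ge2$, the force $f_i$ is a disturbance, such as wind. The model of [3] has $f_i=0$ for $i\geq 2$.

Fix $0<\lambda_1<\lambda_2$ and $c>0$. The dynamics are *admissible* if $M_i$ is continuously differentiable, $C_i$ is locally Lipschitz, and:

- **P.1** $M_i$ is symmetric and $\lambda_1\mathbf I\preceq M_i\preceq\lambda_2\mathbf I$;
- **P.2** $\dot M_i-2C_i$ is skew-symmetric;
- **P.3** $C_i(x,y)$ is linear in $y$ and $\|C_i(x,y)\|\le c\|y\|$.

Put $m=(\lambda_1+\lambda_2)/2$ and $\Lambda=\lambda_2/\lambda_1$. Point masses, with $M_i=m\mathbf I$ and $C_i=0$, are admissible.

The network is a fixed tree rooted at robot 1. Robot $i$ has neighbours $\mathcal N_i$, depth $h_i$ and, for $i\geq 2$, parent $i^-$. The tree has depth $h=\max_i h_i\ge1$. Write $x_{ij}=x_i-x_j$, and let $r$ be the communication radius. The first two coordinates of $\mathbb R^n$ are $\xi$ and $\zeta$, with unit vectors $\hat\xi$ and $\hat\zeta$.

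**Assumption 1.** Initially, all links are shorter than $r-\epsilon$ and all speeds are at most $v_0$, where $0<\epsilon<r$ and $v_0>0$.

**Assumption 2.** The forces are measurable, with $\|f_1\|\le\bar f$ and $\|f_i\|\le\bar w$ for $i\ge2$, where $0<\bar w\le\bar f$.

Fix speeds $0<V\le S$. A motion is *safe* if it exists for all $t\ge0$, all links stay shorter than $r$, and all speeds stay at most $S$.

**Problem 1.** Under Assumptions 1 and 2, find a law that performs one of the following tasks for all admissible dynamics.

1. *Holding.* For every initial state and all forces, the motion is safe.
2. *Towing.* For $f_1\equiv\bar f\hat\xi$ and all disturbances, the motion is safe and $\limsup_{t\to\infty}\xi_1(t)/t\ge V$.
3. *Cruising.* For $f_1\equiv\bar f\hat\xi$ and no disturbances, the motion is safe and $\dot\xi_i(t)\ge V$ for all $i$ and $t$.

In the last two tasks, the designer may choose a single initial state with all positions and velocities on the $\xi$-axis.

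Holding is connectivity preservation with disturbances and a speed limit. Towing requires the law to yield to the operator. Cruising uses exactly the undisturbed model of [3].

**Definition 1.** A *line-of-sight law* has the form

$$u_i=-\sum_{j\in\mathcal N_i}k_{ij}(t)\,x_{ij}-d_i(t)\,\dot x_i. \tag{2}$$

The real-valued gains are locally Lipschitz functions, defined everywhere, of time, all positions and velocities, and an internal state. The internal state obeys a locally Lipschitz differential equation in the same variables. It does not escape in finite time while the robot states remain bounded.

The law has *coupling gain* $K>0$ and *damping gain* $D$ in a task if $\sum_j|k_{ij}|\le K$ and $|d_i|\le D$ along all motions of that task.

The gains may thus be asymmetric, negative, adaptive or centrally computed, and may be tailored to the tree. The controller of [3] is a line-of-sight law by Remark 1 of that paper, after its gains are extended beyond the range $r$.

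Throughout, constants and $O(\cdot)$ terms may depend on the fixed parameters above, but never on the tree or on $K$ and $D$.

## III. Main Results

The lower bounds use only two properties of (2). First, if all positions and velocities lie in the $(\xi,\zeta)$-plane, so do the controls. Second, for every unit vector $\nu$,

$$|\nu^{\mathsf T}u_i|\le K\max_{j\in\mathcal N_i}|\nu^{\mathsf T}x_{ij}|+|d_i|\,|\nu^{\mathsf T}\dot x_i|. \tag{3}$$

Let $n\ge2$, and suppose that for some force budget $W>0$,

$$h-1\ \ge\ \frac{24S^2}{V^2}\cdot\frac{K(Kr^2+2mS^2)}{W^2}. \tag{4}$$

Take an initial state on the $\xi$-axis, and place the origin so that all $\xi_i(0)\le0$. Let $\psi(s)=\sin^3s$ for $s\ge0$ and $\psi(s)=0$ otherwise. Assign to robot $i$ the planar *rail* $\zeta=Y_i(\xi)$, where

$$Y_i(\xi)=\max(h_i-1,0)\,\eta\,\psi(\xi/\ell),\qquad \eta=\frac W{2K},\quad \alpha=\frac{2S}V,\quad \ell=\frac{(h-1)\eta}{\alpha}.$$

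Here $|\psi|\le1$, $|\psi'|\le2/\sqrt3$, $|\psi''|\le3$, and $\psi''$ is Lipschitz. For adjacent robots $i$ and $j$, these bounds and (4) give

$$|Y_i-Y_j|\le\eta,\qquad \sqrt{1+Y_i'^2}\le\frac{3S}V,\qquad |Y_i''|\le\kappa:=\frac{3\alpha^2}{(h-1)\eta}\le\frac{W}{Kr^2+2mS^2}. \tag{5}$$

Let each robot slide on its rail as a frictionless bead of mass $m$, driven by (2) and, for robot 1, by $\bar f\hat\xi$. This defines a locally Lipschitz differential equation for the $\xi_i$ and the internal state. Call its maximal solution the *guided motion*, and let $w_i$ be the normal reaction of rail $i$. Robot 1 and its neighbours share a straight rail, so $w_1=0$.

**Proposition 1.** *Under (4), the guided motion has the following properties.*

1. *Whenever all links are shorter than $r$, all speeds are at most $S$, and $\sum_j|k_{ij}|\le K$, the reactions satisfy $\|w_i\|<W$.*
2. *If the motion is safe, then $\limsup_{t\to\infty}\xi_1(t)/t<V$.*

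*Proof.* Let $\nu$ be a unit normal to rail $i$ at $x_i$, in the plane. Then $\nu^{\mathsf T}\dot x_i=0$ and $|\nu^{\mathsf T}\ddot x_i|\le\kappa S^2$. The distance of a neighbour from the tangent line satisfies

$$|\nu^{\mathsf T}x_{ij}|\le|Y_j(\xi_j)-Y_i(\xi_i)-Y_i'(\xi_i)(\xi_j-\xi_i)|<\eta+\tfrac12\kappa r^2 .$$

By (3) and (5),

$$\|w_i\|=|\nu^{\mathsf T}(m\ddot x_i-u_i)|<K\eta+\tfrac12\kappa(Kr^2+2mS^2)\le W.$$

For the second claim, take a robot $i$ of depth $h$. Safety gives $|\xi_i-\xi_1|<hr$. Over each period $2\pi\ell$ in $\xi\ge0$, the function $Y_i$ has total variation $4\alpha\ell$. By time $t$, this robot has therefore travelled at least $(2\alpha/\pi)\xi_1(t)$, less a quantity independent of $t$. It has travelled at most $St$. Hence $\limsup\xi_1(t)/t\le\pi S/(2\alpha)=\pi V/4$. ∎

The reactions can be supplied by disturbances. The next proposition shows that, while the robots advance, they can also be supplied by the robots' own inertia.

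**Proposition 2.** *Let $W=cV^3/(360S)$. Suppose that the guided motion satisfies $\|w_i\|\le W$ and $\dot\xi_i\ge V/2$ on $[0,T]$. Then, on $[0,T]$, it solves (1) without disturbances for some admissible EL dynamics.*

*Proof.* Fix $i$ and put $E(x)=\zeta-Y_i(\xi)$, so that $1\le\|\nabla E\|\le3S/V$. The map $t\mapsto\xi_i(t)$ is bi-Lipschitz on $[0,T]$, and $w_i$ is Lipschitz in time. Hence

$$w_i=m\|\dot x_i\|^2q(\xi_i)\nabla E(x_i)$$

for a Lipschitz function $q$ with $|q|\le q_0:=4W/(mV^2)$. Extend $q$ to $\mathbb R$ by constants.

Choose a smooth cutoff $0\le\chi\le1$, supported in $[-1,1]$, with $\chi=1$ near zero and $|\chi'|\le2$. For $\tau>0$, define

$$\varphi(x)=\chi\big(E(x)/\tau\big)\int_\xi^{\xi+E(x)}q(s)\,ds .$$

Its gradient is locally Lipschitz, and

$$|\varphi|\le q_0\tau,\qquad \|\nabla\varphi\|\le3q_0\|\nabla E\|+2q_0\le15q_0S/V.$$

On the rail, $\varphi=0$ and $\nabla\varphi=q\nabla E$.

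Take $M_i=me^{2\varphi}\mathbf I$, with its Christoffel matrix

$$C_i(x,y)=me^{2\varphi}\big[(\nabla\varphi^{\mathsf T}y)\mathbf I+y\nabla\varphi^{\mathsf T}-\nabla\varphi\,y^{\mathsf T}\big].$$

Property P.2 is immediate. For small $\tau$, P.1 holds and $e^{2\varphi}\le2$. Then P.3 holds because $6m\cdot15q_0S/V=c$.

Along the guided motion, $M_i=m\mathbf I$ and $\nabla\varphi\perp\dot x_i$. Thus $C_i\dot x_i=-m\|\dot x_i\|^2\nabla\varphi=-w_i$, which gives (1). ∎

The two propositions yield the lower bounds for towing and cruising. An expanding circular rail yields the one for holding.

**Theorem 1.** *Let $n\ge2$, and consider any line-of-sight law on any tree of depth $h$.*

1. *If it performs towing with coupling gain $K$, then, whatever its damping,*
$$h-1<\frac{24S^2}{V^2}\cdot\frac{K(Kr^2+2mS^2)}{\bar w^2}. \tag{6}$$
2. *If it performs cruising with coupling gain $K$, then (6) holds with $cV^3/(360S)$ in place of $\bar w$.*
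3. *If it performs holding with gains $K$ and $D$, then $h=O\big((1+K)(1+D)\big)$.*

*Items 1 and 3 hold even if the law has to work only for point masses.*

*Proof.* For items 1 and 2, suppose that (4) holds with $W=\bar w$ or $W=cV^3/(360S)$, respectively. Let $[0,T^*)$ be the interval of existence of the guided motion. Call $T<T^*$ *good* if $\|w_i\|\le W$ on $[0,T]$ and, in item 2, also $\dot\xi_i\ge V/2$ there.

If $T$ is good, the guided motion coincides on $[0,T]$ with a motion of the task. In item 1, take point masses with disturbances $w_i$. In item 2, use Proposition 2. The bounds on links, speeds and gains therefore hold on $[0,T]$. Proposition 1 gives $\|w_i\|<W$ there, and cruising gives $\dot\xi_i\ge V$. Hence slightly later times are good.

The same estimates at the initial state show that $0$ is good. The good times form a closed subset of $[0,T^*)$, so all times are good. The speed limit then forces $T^*=\infty$, and the guided motion is safe. In item 1 it is itself a towing motion, and in item 2 it has $\dot\xi_1\ge V$. Both contradict the second part of Proposition 1.

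For item 3, put

$$r_0=\frac{r-\epsilon}2,\quad \mu=\frac{4r}{r_0},\quad R_0=r+\frac{Kr^2+2mS^2}{\bar w},\quad T=\frac{8\mu R_0D}{\bar w}+\sqrt{\frac{8\mu mR_0}{\bar w}}.$$

Let all robots slide as beads of mass $m$, driven by (2), on one circle of radius $R(t)=R_0(1+\mu t^2/T^2)$ for $0\le t\le T$. Robot $i$ starts at rest at angle $\theta_i=h_ir_0/R_0$, so Assumption 1 holds.

For the radial unit vector $\nu$ at $x_i$, one has $|\nu^{\mathsf T}x_{ij}|=\|x_{ij}\|^2/(2R)$ and $\nu^{\mathsf T}\dot x_i=\dot R$. While the bounds of the task hold, (3) bounds the radial reaction by

$$\big|m(\ddot R-R\dot\theta_i^2)-\nu^{\mathsf T}u_i\big|\le\frac{Kr^2+2mS^2}{2R_0}+\frac{2\mu R_0D}{T}+\frac{2\mu mR_0}{T^2}<\bar w .$$

Take these reactions as the forces $f_i$. By the same continuation argument, the motion exists on $[0,T]$ and obeys the bounds of the task there.

Since $R\ge r$, adjacent angles differ by less than $\pi/3$ throughout, by continuity. At time $T$ they therefore differ by less than $2r/R(T)<r_0/(2R_0)$. Each angle has changed by at most $ST/R_0$. Summing along a path of depth $h$ gives $hr_0-2ST<hr_0/2$. Thus $h<4ST/r_0=O((1+K)(1+D))$. ∎

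**Remark 1.** Theorem 1 also covers every memoryless law $u_i=F_i((x_{ij})_{j\in\mathcal N_i},\dot x_i)$ that commutes with orthogonal maps. Here $K$ is its Lipschitz constant in the relative positions, for the maximum norm over $j$, and $D$ is its Lipschitz constant in the velocity. Indeed, reflection symmetry forces $\nu^{\mathsf T}F_i=0$ when all arguments are orthogonal to $\nu$. This keeps planar motions planar, and projecting the arguments onto $\nu^\perp$ gives (3).

The upper bounds rest on a kinematic chain with at most $h$ links. Let $\Omega\subset\mathbb R^n$ be compact and convex. Consider continuously differentiable curves on an interval $[0,t^*]$ with

$$\dot y_0\in\Omega,\qquad \dot y_k=g(e_k)+\delta_k,\qquad e_k=y_{k-1}-y_k,\qquad e_k(0)\in\Omega,\qquad\|\delta_k\|\le\delta. \tag{7}$$

The first lemma uses the standard Poisson representation of serial pursuit; see, for example, [13].

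**Lemma 1.** *If $g(e)=e$, then $\operatorname{dist}(e_k,\Omega)\le3\delta\sqrt h$.*

*Proof.* The links obey $\dot e_1=\dot y_0-e_1-\delta_1$ and $\dot e_k=e_{k-1}-e_k+\delta_{k-1}-\delta_k$. Let $P_l(t)=e^{-t}t^l/l!$ and $P_{-1}=0$. Then

$$e_k(t)=\sum_{j=1}^kP_{k-j}(t)e_j(0)+(P_{k-1}*\dot y_0)(t)+\sum_{j=1}^k\big((P_{k-j-1}-P_{k-j})*\delta_j\big)(t).$$

The first two terms together form a convex combination of points of $\Omega$. The kernel $P_{l-1}-P_l=\dot P_l$ has $L^1$ norm $1$ for $l=0$. For $l\ge1$, its norm is $2P_l(l)\le l^{-1/2}$ by Stirling's bound. These norms sum to at most $1+2\sqrt h$. ∎

A small sawtooth added to $g$ replaces $\sqrt h$ by a logarithm. For $\omega>0$, let

$$\operatorname{saw}(p)=\operatorname{dist}\big(\max(p,0),\omega\mathbb Z\big),\qquad H(p)=p+\operatorname{saw}(p).$$

The function $H$ is nondecreasing. As in [12], the next proof trades one more level of slope for a constant-factor reduction of the excess length.

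**Lemma 2.** *Let $y_0,y_1,\dots$ be a chain of at most $h+1$ real $C^1$ functions on $[0,t^*]$, with $e_k=y_{k-1}-y_k$. Suppose that $\dot y_0\le0$, $e_k(0)\le0$ and $e_k\le\gamma$. Suppose also that, for all $k\ge1$ and $p\in[0,\gamma]$,*

$$e_k\le p\ \Rightarrow\ \dot y_k\le H(p)+\delta,\qquad e_k\ge p\ \Rightarrow\ \dot y_k\ge H(p)-\delta. \tag{8}$$

*If $\omega>20\delta>0$ and $Q$ is a positive integer with $Q\omega\le\gamma$, then $e_k\le Q\omega+2^{-Q}h\gamma$.*

*Proof.* It suffices to show, for $l=0,\dots,Q$, that at all times

$$y_i-y_j\le l\omega(j-i)+2^{-l}h\gamma\qquad(i\le j). \tag{9}$$

The case $l=0$ follows from $e_k\le\gamma$. Assume (9) for some $l<Q$, and put

$$\Psi=2^{-l}h\gamma,\qquad \bar p=(l+1)\omega,\qquad T=\frac{\Psi}{4\delta},\qquad Z_k^p=y_k+pk-H(p)t .$$

Note that $Z^p_{k-1}-Z^p_k=e_k-p$. If (9) fails for $l+1$, some pair $I<J$ has gap $Z_I^{\bar p}-Z_J^{\bar p}>\Psi/2$ at a time $t_1$.

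Follow this pair backward to time $t_0=\max(0,t_1-T)$, making the following changes one at a time:

- decrease $J$ by one whenever $e_J\le\bar p$;
- decrease $I$ by one whenever $I\ge1$ and $e_I\ge\bar p$.

Neither change reduces the gap. Between changes, the time derivative of the gap is at most $2\delta$, by (8) and $\dot y_0\le0$. The gap therefore stays above $\Psi/2-2\delta T=0$. In particular, $I<J$ throughout, and there are at most $2h$ changes. No such gap is positive at time zero, so $t_1-t_0=T$.

Fix $p\in[l\omega,\bar p]$. Then $Z_I^p>Z_J^p$ throughout $[t_0,t_1]$. Define

$$\overline Z=\max_{k\le J}Z_k^p,\qquad \underline Z=\min_{k\ge I}Z_k^p .$$

The maximum is never attained at $J$, and the minimum is never attained at $I$. Hence neither function jumps when the pair changes, and both are Lipschitz.

A maximizing index has $k=0$ or $e_k\le p$. A minimizing index has $k>I$, and hence $e_k\ge p$. By (8), almost everywhere,

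$$\tfrac{d}{dt}\overline Z\le\delta,\qquad \tfrac{d}{dt}\underline Z\ge-\delta.$$

Moreover, (9) gives $Z_i^p-Z_j^p\le\Psi$ for $i\le j$, so

$$Z_J^p-\Psi\le Z_I^p-\Psi\le\underline Z\le Z_J^p\le\overline Z\le Z_J^p+\Psi .$$

The increment $F(p)=Z^p_{J(t_1)}(t_1)-Z^p_{J(t_0)}(t_0)$ therefore satisfies $|F(p)|\le\Psi+\delta T=5\delta T$.

The indices $J(t_0)$ and $J(t_1)$ do not depend on $p$, so $F(p)+H(p)T$ is affine in $p$. It follows that

$$\omega T=F(l\omega)+F(\bar p)-2F(l\omega+\omega/2)\le20\delta T,$$

which is a contradiction. ∎

Applying the sawtooth to each coordinate would confine the links only to a box, whereas Assumption 1 allows them to fill almost the whole ball of radius $r$. The next lemma assigns a separate sawtooth to each facet of a polytope.

**Lemma 3.** *For each $\Omega$ and $\beta>0$, there are constants $G,c_0>0$ with the following property. For every $h$, there is a $G$-Lipschitz map $g$, equal to the identity on $\Omega$ and with $\|g(e)-e\|\le\beta$ everywhere, such that (7) with $\delta\le c_0/\log(2h)$ implies $\operatorname{dist}(e_k,\Omega)\le\beta$.*

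*Proof.* Choose finitely many unit vectors $a$ and numbers $\rho_a$ such that the polytope $\{e:a^{\mathsf T}e\le\rho_a\ \forall a\}$ contains $\Omega$ and lies in its open $\beta$-neighbourhood. For each linearly dependent subfamily, fix a nontrivial relation $\sum\mu_aa=0$. A small generic increase of the $\rho_a$ makes all the sums $\sum\mu_a\rho_a$ nonzero. For sufficiently small $\gamma>0$, it follows that:

- $\mathcal P=\{e:a^{\mathsf T}e\le\rho_a+\gamma\ \forall a\}$ still lies in that neighbourhood;
- at every $e$, the vectors $a$ with $|a^{\mathsf T}e-\rho_a|\le2\gamma$ are linearly independent.

Call $a$ *active* at $e$ if $|a^{\mathsf T}e-\rho_a|\le\gamma$. On any ball of radius $\gamma$, all active vectors belong to one independent family, which has a dual family. Gluing these dual vectors with a partition of unity gives smooth, compactly supported fields $b_a$ with the following property. Whenever $a$ and $a'$ are active at $e\in\mathcal P$, the product $a^{\mathsf T}b_{a'}(e)$ is $1$ if $a=a'$ and $0$ otherwise.

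Define

$$g(e)=e+\sum_a\operatorname{saw}(a^{\mathsf T}e-\rho_a)\,b_a(e). \tag{10}$$

This map is the identity on $\Omega$. For $\omega\le\gamma$, it is $G$-Lipschitz and $\|g(e)-e\|\le A_0\omega$, with $G$ and $A_0$ independent of $\omega$. Take $Q=Q_0+\lceil\log_2h\rceil$ and $\omega=\gamma/(2Q)$, where the integer constant $Q_0\ge2$ ensures $A_0\omega\le\min(\gamma,\beta)$. Choose $c_0$ so that $c_0/\log(2h)\le\omega/21$ for all $h$.

Consider an initial time interval on which all $e_k\in\mathcal P$. Fix $a$ and put $\tilde y_k=a^{\mathsf T}y_k+\rho_a(k-t)$, so that $\tilde e_k=a^{\mathsf T}e_k-\rho_a$. Only active vectors contribute to (10) on $\mathcal P$. If $a$ is active at $e_k$, then $a^{\mathsf T}g(e_k)-\rho_a=H(\tilde e_k)$. Otherwise $\tilde e_k<-\gamma$, and $a^{\mathsf T}g(e_k)-\rho_a\le0$.

In both cases (8) holds for the $\tilde y_k$, with $\delta=\omega/21$. The other hypotheses of Lemma 2 follow from (7). That lemma gives $\tilde e_k\le3\gamma/4$ for every $a$. Hence no link ever reaches the boundary of $\mathcal P$. ∎

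To transfer these bounds to (1), introduce velocity surfaces as in [3], and use the control

$$u_1=-d_1\dot x_1,\qquad u_i=-Ls_i,\qquad s_i=\dot x_i-\sigma g(e_i),\qquad e_i=x_{i^-}-x_i\quad(i\ge2). \tag{11}$$

**Remark 2.** Each robot uses only its own velocity and the relative position of its parent. For $g(e)=e$, the law is the constant time-headway rule of vehicle following [14]. It is then a line-of-sight law with constant gains $K=\sigma L$ and $D=\max(L,d_1)$. For $g$ as in (10), the robots need a common orientation, and the law has Lipschitz constant $O(1+L)$.

**Theorem 2.** *Let $n\geq 1$, and design (11) on any tree of depth $h$ as follows:*

1. *set $v=\min\{v_0,\sqrt{\bar f/(8\Lambda^2c)}\}$, $d_1=\bar f/v$, $\sigma=2\Lambda v_0/(r-\epsilon)$ and $\beta=\min\{\epsilon/3,\,v/(16\sigma)\}$;*
2. *for holding and towing, let $\Omega$ be the closed ball of radius $r-\epsilon$ about the origin;*
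3. *for cruising, let $\Omega$ be the closed ball of radius $v/(4\sigma)$ about $(v/\sigma)\hat\xi$, and start from $x_i=-h_i(v/\sigma)\hat\xi$ and $\dot x_i=v\hat\xi$;*
4. *take either $g(e)=e$ and $L=A\sqrt h$, or $g$ from Lemma 3 and $L=A\log(2h)$, where $A$ is a sufficiently large constant.*

*Then the law performs the corresponding tasks whenever $V\le v/2$ and $S\ge S_0:=(2\Lambda+4)\sigma r$. With the choice in step 2, all velocities and links also converge to zero when all $f_i$ vanish.*

*Proof.* Suppose that $M_i\dot s+C_is=-Ls+\Delta$ for some $L>0$. By P.1 and P.2, the function $\mathcal E=(s^{\mathsf T}M_is)^{1/2}$ obeys $\dot{\mathcal E}\le-L\mathcal E/\lambda_2+\|\Delta\|/\sqrt{\lambda_1}$ almost everywhere. Hence

$$\|s(t)\|\le\Lambda e^{-Lt/\lambda_2}\|s(0)\|+\frac\Lambda L\operatorname*{ess\,sup}_{[0,t]}\|\Delta\|. \tag{12}$$

*The informed robot.* Applying (12) to $s=\dot x_1$ with gain $d_1$ gives

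$$\|\dot x_1\|\le\Lambda(v_0+v)\le\sigma(r-\epsilon).$$

It also gives $\|\dot x_1\|\le2\Lambda v$ eventually, and at all times in cruising.

When $f_1=\bar f\hat\xi$, apply (12) again to $s=\dot x_1-v\hat\xi$, for which $\Delta=-vC_1\hat\xi$. Once $\|\dot x_1\|\le2\Lambda v$, the last term of (12) is at most $2\Lambda^2cv^3/\bar f\le v/4$. Thus $\dot\xi_1\ge v/2$ eventually in towing, and $\|\dot x_1-v\hat\xi\|\le v/4$ at all times in cruising. In every task, $\dot x_1/\sigma\in\Omega$ at all times.

*Safety.* Consider an initial time interval on which all links are at most $r$ and all speeds at most $S_0$. There $\|g(e_i)\|\le2r$. For $i\ge2$, the surface $s_i$ obeys the equation above with

$$\Delta_i=f_i-\sigma\Big(M_i\tfrac d{dt}g(e_i)+C_ig(e_i)\Big).$$

With $G$ the Lipschitz constant of $g$,

$$\|\Delta_i\|\le\|f_i\|+\sigma(\lambda_2G+2cr)\big(\|\dot x_i\|+\|\dot x_{i^-}\|\big)\le\bar\Delta \tag{13}$$

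for a constant $\bar\Delta$. Also $\|s_i(0)\|\le v_0+\sigma r\le2\sigma r$. By (12), $s_i$ can be split proportionally into continuous parts $s_i^{(1)}+s_i^{(2)}$ with

$$\|s_i^{(1)}\|\le2\Lambda\sigma r\,e^{-Lt/\lambda_2},\qquad\|s_i^{(2)}\|\le\Lambda\bar\Delta/L .$$

Put $\tilde x_1=x_1$ and $\tilde x_i=x_i-\int_0^ts_i^{(1)}$, so that $\|\tilde x_i-x_i\|=O(1/L)$. In the time variable $\sigma t$, the $\tilde x_i$ along each path from the root satisfy (7) with $\delta=O(1/L)$.

For large $A$, Lemma 1 or Lemma 3 now gives $\operatorname{dist}(e_i,\Omega)\le2\beta$. Both choices of $\Omega$ lie in the ball of radius $r-\epsilon$, so $\|e_i\|\le r-\epsilon/3$. For large $A$, also

$$\|\dot x_i\|\le2\sigma r+2\Lambda\sigma r+\Lambda\bar\Delta/L<S_0 .$$

Neither bound defining the interval can be reached, so the motion is safe.

*Cruising.* Here $s_i(0)=0$. For large $A$,

$$\|\dot x_i-v\hat\xi\|\le v/4+3\sigma\beta+\Lambda\bar\Delta/L\le v/2,$$

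and hence $\dot\xi_i\ge v/2$.

*Synchronization.* With the choice in step 2, $\|g(e)-e\|\le\|e\|/2$ everywhere, because $g$ is the identity on $\Omega$ and $\beta\le(r-\epsilon)/2$. If all $f_i$ vanish, (12) gives $\dot x_1\to0$.

Suppose that $\dot x_{i^-}\to0$, and let $\bar s=\limsup\|s_i\|$. The equation $\dot e_i=\dot x_{i^-}-\sigma g(e_i)-s_i$ gives $\limsup\|e_i\|\le2\bar s/\sigma$, and thus $\limsup\|\dot x_i\|\le4\bar s$. Applying (12) and (13) from arbitrarily late times yields

$$\bar s\le4\Lambda\sigma(\lambda_2G+2cr)\,\bar s/L.$$

For large $A$, this forces $\bar s=0$. Induction on the depth completes the proof. ∎

**Corollary 1.** *Let $n\ge2$, $V\le v/2$ and $S\ge S_0$. For each task in Problem 1, the infimum of $\max(K,D)$ over line-of-sight laws that perform it is $\Theta(\sqrt h)$ as $h\to\infty$, uniformly over trees of depth $h$. Constant gains attain this order. Each task is also performed by a memoryless distributed law that uses a common orientation and has Lipschitz constant $O(\log h)$.*

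*Proof.* Combine Theorems 1 and 2 with Remark 2. ∎

Theorem 1 is the central result of this paper. Together with Theorem 2, it shows that no choice of potential, update rule or communication scheme within (2) improves on the best constant gains by more than a constant factor. The order of the optimal gain is set by the depth alone, regardless of the number of robots or the algebraic connectivity.

The change that escapes the bound is small. In holding and towing, the correction (10) acts only on links longer than $r-\epsilon$, and it tilts the coupling force by an angle $O(1/\log h)$. For $n=1$, the same law has the form (2), with scalar gain $\sigma Lg(e)/e$. The restriction $n\ge2$ in Theorem 1 is therefore necessary.

## IV. Conclusions

This paper has determined the order of the gains that dynamic coupling and damping injection needs on a tree. For speed-limited robots in at least two dimensions, gains of order $\sqrt h$ are necessary under bounded disturbances, and also for undisturbed cruising with uncertain inertia. For suitable tree-independent speed requirements, constant gains attain this order, and tilted coupling forces reduce it to $O(\log h)$.

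The lower bound does not cover controllers that pull robots toward virtual points, as in [2], or that switch the tree. The constructions do not provide the size-independent decay rate of [3], and the logarithmic order has not been shown here to be optimal. Future research could determine whether switching among spanning trees avoids the square-root bound.
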